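# Feature Selection Under Label Noise: Exact Sample Exponents and Tolerant Junta Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictors are often trained on records with many variables and deployed with only a few. Choosing which $k$ of $n$ binary features to keep is *feature selection*, and deciding whether any $k$ are enough is *junta testing*. Their sample complexity is known when $k$ features determine the label exactly. With noise, even for uniformly distributed features, existing bounds leave the dependence on $k$ anywhere between $2^{k/2}$ and $2^k$. We determine the exponent. It equals $1-1/r$, where the even integer $r$ is fixed by the target accuracy through polynomial approximation of $|t|$. Writing $L=\log\binom nk$, we show that (1) with independent features, both tasks take $2^{k(1-1/r)}+\sqrt{2^kL}+L$ examples, up to a factor $(\log k)^{1/r}$ in the first term, (2) this factor is sometimes necessary, and (3) with dependent features of known distribution, selection takes $\Theta(2^{k(1-1/r)}L^{1/r}+L)$ examples. The results cover every fixed accuracy apart from the jump points of $r$. For excess error $\varepsilon$, the exponent is $1/2$ when $\varepsilon>1/8$, jumps to $3/4$ just below $1/8$, and is about $1-3.57\varepsilon$ for small $\varepsilon$.

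## 1 Introduction

A research study can usually measure much more than a deployed system can. A cohort study may record hundreds of markers for each participant, while the screening test built from it can afford a dozen. The designer must choose those markers, and would like to know whether any dozen would be accurate enough. Neither question asks for the prediction rule itself, so both might be answered with far less data than fitting the rule requires. These are the problems of *feature selection* (Blum and Langley, 1997) and *tolerant testing* (Parnas et al., 2006) of $k$-juntas, the functions of $k$ variables. They are basic cases of the testing-versus-learning question of Goldreich et al. (1998).

The noiseless case was settled by Beretta et al. (2025), improving on Alon et al. (2016). At constant accuracy, both tasks take $\Theta(\sqrt{2^kL}+L)$ random examples, where $L=\log\binom nk$. With noise, that lower bound still applies, and empirical risk minimization gives an upper bound of $O(2^k+L)$. To our knowledge, the exponent has remained open even under the uniform distribution. Work on tolerant junta testing has mostly allowed the algorithm to choose its inputs (De et al., 2019; Chen and Patel, 2023; Chen et al., 2024), and $2^{\widetilde\Theta(\sqrt k)}$ non-adaptive queries are then optimal (Nadimpalli and Patel, 2024). For random samples, distribution testing suggests a pessimistic answer, because constant tolerance raises the cost there from the square root of the domain size to nearly linear (Valiant and Valiant, 2011; Canonne et al., 2022).

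We show that the cost for juntas rises in discrete steps and stays polynomially below $2^k$ in its dependence on $k$. To score a single subset we use the classical pairing of polynomial approximation with moment matching (Lepski et al., 1999; Cai and Low, 2011), together with collision counting (Raskhodnikova et al., 2009). The new work concerns the competition among subsets. With independent features, pairs of examples reveal the distances between the best predictors on all subsets. In this geometry, few well-separated subsets can make full use of their $k$ features. Every other subset can be shrunk, which makes it exponentially cheaper to score.

The paper makes three contributions.

1. *Exact exponents for testing and selection.* We give an algorithm for any unknown product distribution (Algorithm 1) and lower bounds under the uniform distribution. They agree up to a factor of at most $(\log k)^{1/4}$ (Theorems 2 and 3).
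2. *The price of searching over subsets.* Beretta et al. (2025) showed that correlations among subsets cannot be used to beat a union bound in the noiseless problem. We show that with noise they can: the factor $L^{1/r}$ falls to $(\log k)^{1/r}$. The latter is necessary at some accuracies (Theorem 4).
3. *A tight bound for dependent features.* When the feature distribution is known but arbitrary, the union bound is again optimal for selection. We determine the sample complexity up to constants (Theorem 5).

## 2 Problem Setting

### 2.1 Notation

We observe $m$ independent copies of $(X,Y)\in\{0,1\}^n\times\{-1,1\}$. No assumption is made on the law of $Y$ given $X$. For $S\subseteq[n]$, let
$$
f_S=\mathbb E[Y\mid X_S],\qquad V(S)=\mathbb E|f_S|,\qquad w(S)=\mathbb Ef_S^2 .
$$
The best classifier that reads only $X_S$ has error $R(S)=(1-V(S))/2$. We write
$$
R^\star=\min_{|S|=k}R(S),\qquad M=2^k,\qquad L=\log\binom nk .
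$$
Throughout, $n\ge2k$ and $k$ is sufficiently large. The threshold for $k$, and all implied constants, depend only on the accuracy parameters. Terms written $o(1)$ vanish as $k\to\infty$, uniformly in $n$.

### 2.2 Targets and the Separation Degree

Fix $0\le\varepsilon_1<\varepsilon_2<1/2$ and $0<\varepsilon<1/2$. Each of the following tasks must succeed with probability at least $2/3$.

- $\mathrm{Test}(\varepsilon_1,\varepsilon_2)$: accept if $R^\star\le\varepsilon_1$, and reject if $R^\star\ge\varepsilon_2$.
- $\mathrm{Select}(\varepsilon_1,\varepsilon_2)$: given that $R^\star\le\varepsilon_1$, return a $k$-set $\hat S$ with $R(\hat S)<\varepsilon_2$.
- $\mathrm{Select}(\varepsilon)$: return a $k$-set $\hat S$ with $R(\hat S)<R^\star+\varepsilon$.

We study two models for the features.

**(M1)** *Independent features.* $X$ has an unknown product distribution.

**(M2)** *Known marginal.* $X$ has an arbitrary distribution that is given to the algorithm, as when unlabeled data are unlimited.

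The **separation degree** $r(\varepsilon_1,\varepsilon_2)$ is the least $r$ for which no two $[-1,1]$-valued random variables $\theta,\theta'$ with
$$
\mathbb E|\theta|\ge1-2\varepsilon_1,\qquad \mathbb E|\theta'|\le1-2\varepsilon_2 \tag{1}
$$
have the same first $r$ moments. For $\mathrm{Select}(\varepsilon)$, it is
$$
r(\varepsilon)=\min\{r:E_r<\varepsilon\},\qquad E_r=\min_{\deg P\le r}\ \max_{|t|\le1}\bigl|P(t)-|t|\bigr| .
$$
Both degrees are finite by the Weierstrass theorem. By symmetrization, both are even and at least $2$. Some of our lower bounds require that the accuracy not lie exactly at a jump of $r$.

**(Reg)** *Regular accuracy.* The pair $(\varepsilon_1,\varepsilon_2)$ is regular if $r=2$, or if $r(\varepsilon_1-s,\varepsilon_2+s)=r(\varepsilon_1,\varepsilon_2)$ for some $s>0$. The number $\varepsilon$ is regular if $\varepsilon\notin\{E_2,E_4,\dots\}$.

By monotonicity, each line $\varepsilon_1+\varepsilon_2=\text{constant}$ contains only countably many irregular pairs.

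## 3 Efficient Testing and Feature Selection

All three tasks reduce to maximizing a score $\Psi(S)=\mathbb E\,P(f_S)$ for a polynomial $P$ of degree at most $r$. The $j$th moment of $f_S$ can be estimated from $j$-tuples of examples that agree on $S$, weighted by the inverse probability of such an agreement. Lemma 1 in the appendix shows that
$$
O\bigl(2^{|S|(1-1/r)}\ell^{1/r}+\ell\bigr) \tag{2}
$$
examples estimate $\Psi(S)$ to any fixed accuracy with failure probability $e^{-\ell}$. A union bound over all $k$-sets would take $\ell\approx L$.

Under (M1) we need that union bound only for second moments. They determine all distances between the functions $f_S$:
$$
D(S,S'):=\mathbb E(f_S-f_{S'})^2=w(S)+w(S')-2w(S\cap S'). \tag{3}
$$
It is then enough to score a net. A net can still have $2^{\Omega(k)}$ members, as it does for a majority of about $2k$ variables. The next theorem shows that this happens only for subsets from which many features can be removed.

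Call a $k$-set $S$ **$(d,\gamma)$-tight** if $w(S)-w(S')>\gamma$ for every $S'\subseteq S$ with $|S\setminus S'|>d$.

**Theorem 1 (Packing of tight subsets).** *Assume (M1), and let $\gamma\in(0,1)$ and $0\le d\le k$. If $\mathcal F$ is a family of $(d,\gamma)$-tight $k$-sets with $D(S,S')>4\gamma$ for all distinct $S,S'\in\mathcal F$, then*
$$
|\mathcal F|\le2^{t_d+1},\qquad t_d=\bigl\lceil 2(d+1)\log(2k)/\gamma\bigr\rceil .
$$

Appendix A.1 gives the proof. The bound does not involve $n$. Its logarithm grows linearly in $d$, whereas removing $d$ features shrinks the main term of (2) exponentially in $d$. Algorithm 1 uses this trade-off.

> **Algorithm 1: Screening, pruning and scoring**
>
> **Input:** independent sample splits $A,B,C$; a polynomial $P$; constants $\gamma,\xi$.
>
> 1. *Marginals.* On $A$, estimate the law of each feature.
> 2. *Screening.* On $B$, estimate $w(S)$ by $\hat w(S)$, to within $\gamma/4$, for all $|S|\le k$. Define $\hat D$ from $\hat w$ by (3).
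> 3. *Pruning.* For each $k$-set $S$, let $S^\circ$ be a smallest subset with $\hat w(S)-\hat w(S^\circ)\le2\gamma$. Put $d(S)=k-|S^\circ|$.
> 4. *Nets.* For each $d$, let $\mathcal N_d$ be a maximal subfamily of $\{S:d(S)=d\}$ whose pairwise values of $\hat D$ exceed $5\gamma$.
> 5. *Scoring.* On $C$, estimate $\Psi(S^\circ)$ by $\hat\Psi(S^\circ)$, to within $\xi/2$, for all $S\in\bigcup_d\mathcal N_d$.
>
> **Output:** the member $\hat S$ with the largest estimate, and that estimate $\hat\Psi_{\max}$.

**Error decomposition.** For a $k$-set $S$ represented by the net member $S_1$, we have
$$
\hat\Psi(S_1^\circ)-\Psi(S)
=\underbrace{\hat\Psi(S_1^\circ)-\Psi(S_1^\circ)}_{\text{(E)}}
+\underbrace{\Psi(S_1^\circ)-\Psi(S_1)}_{\text{(P)}}
+\underbrace{\Psi(S_1)-\Psi(S)}_{\text{(N)}} . \tag{4}
$$
The pruning error (P) and the net error (N) are controlled by second moments. Only the estimation error (E) needs moments of order $r$, and Theorem 1 limits the number of sets on which it must be controlled.

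### 3.1 Tolerant Junta Testing

**Theorem 2 (Sample complexity of testing).** *Let $r=r(\varepsilon_1,\varepsilon_2)$. Under (M1), $\mathrm{Test}(\varepsilon_1,\varepsilon_2)$ can be solved with*
$$
O\Bigl(M^{1-1/r}(\log k)^{1/r}+\sqrt{ML}+L\Bigr) \tag{5}
$$
*examples. Under (Reg), every algorithm needs*
$$
\Omega\Bigl(M^{1-1/r}+\sqrt{ML}+L\Bigr) \tag{6}
$$
*examples, even when $X$ is uniform and $Y$ is a deterministic function of $X$.*

The proof occupies Appendices A.2–A.4. The number of available features enters only through $\sqrt{ML}+L$, which is the cost of the noiseless problem. Noise adds a separate term that is free of $n$. The bounds agree up to constants when $r=2$, and up to $(\log k)^{1/4}$ in general.

### 3.2 Feature Selection under Noise

**Theorem 3 (Sample complexity of selection).** *Both parts of Theorem 2 hold for $\mathrm{Select}(\varepsilon_1,\varepsilon_2)$ with $r=r(\varepsilon_1,\varepsilon_2)$, and for $\mathrm{Select}(\varepsilon)$ with $r=r(\varepsilon)$.*

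This is proved alongside Theorem 2. The exponent depends on the exact accuracy, so a reduction from testing that lost a constant factor in accuracy would give the wrong exponent. We instead make the label a product of several random tables. Leaving out the variables of one table exposes only the bias of that table. Competing subsets can therefore be given any prescribed error profiles, with arbitrarily small loss.

## 4 The Price of Searching over Subsets

The factor $(\log k)^{1/r}$ in (5) is all that remains of the union bound in the first term. It cannot be removed in general.

**Theorem 4 (The logarithmic factor is needed).** *Let $\varepsilon_1=1/4$ and $\varepsilon_2=0.3124$. Then $r(\varepsilon_1,\varepsilon_2)=4$. Under (M1), and also for uniform $X$, both $\mathrm{Test}(\varepsilon_1,\varepsilon_2)$ and $\mathrm{Select}(\varepsilon_1,\varepsilon_2)$ have sample complexity*
$$
\Theta\Bigl(M^{3/4}(\log k)^{1/4}+\sqrt{ML}+L\Bigr).
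$$

Appendix A.5 gives the proof. The hard instance has $k+2$ relevant features, and the difficulty is to decide which two to give up.

**Selection among dependent features.** Independence plays two roles in Algorithm 1. It makes the law of $X_S$ easy to estimate, and it supplies the geometry behind Theorem 1. Model (M2) keeps the first benefit and drops the second.

**Theorem 5 (Selection with a known marginal).** *Under (M2) and (Reg), $\mathrm{Select}(\varepsilon_1,\varepsilon_2)$ and $\mathrm{Select}(\varepsilon)$ have sample complexity*
$$
\Theta\bigl(M^{1-1/r}L^{1/r}+L\bigr),
$$
*where $r$ is the corresponding separation degree.*

The proof is also in Appendices A.2–A.4. For $r=2$ the two models have the same complexity. For $r\ge4$ and $L=o(M)$, independent features of unknown law are easier than dependent features of known law by an unbounded factor.

## 5 Examples

**When noise is free.** Under (1), we have $\mathbb E\theta^2\ge(1-2\varepsilon_1)^2$ and $\mathbb E\theta'^2\le1-2\varepsilon_2$. The extreme cases are $\theta=\pm(1-2\varepsilon_1)$ and $\theta'\in\{0,\pm1\}$. It follows that
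$$
r(\varepsilon_1,\varepsilon_2)=2\iff\varepsilon_2>2\varepsilon_1(1-\varepsilon_1).
$$
This boundary is the nearest-neighbor bound of Cover and Hart (1967). Above it, testing and selection cost no more than in the noiseless case. Strictly below it, both need $\Omega(2^{3k/4})$ examples.

**Excess error.** Suppose $L=2^{o(k)}$. The values of $E_r$ computed by Varga and Carpenter (1985) give the following rates for $\mathrm{Select}(\varepsilon)$.

| Excess error | $r$ | Examples |
|---|---|---|
| $1/8<\varepsilon<1/2$ | 2 | $2^{k/2+o(k)}$ |
| $0.0676\ldots<\varepsilon<1/8$ | 4 | $2^{3k/4+o(k)}$ |
| $0.0459\ldots<\varepsilon<0.0676\ldots$ | 6 | $2^{5k/6+o(k)}$ |

Since $rE_r\to\beta=0.2801\ldots$ (Bernstein, 1914; Varga and Carpenter, 1985), the exponent is $1-\varepsilon/\beta+o(\varepsilon)$ as $\varepsilon\to0$.

## 6 Discussion

For independent features, choosing variables is polynomially cheaper in $2^k$ than learning the classifier, at every fixed accuracy and under arbitrary label noise. The separation degree gives the exact saving in the exponent.

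Our results concern sample size only, and Algorithm 1 takes time $n^{O(k)}$. We have not classified the accuracies at which the factor $(\log k)^{1/r}$ is needed. Nor do we determine the complexity exactly at the jumps of $r$, or for accuracies that shrink with $k$.

## References

- N. Alon, R. Hod, and A. Weinstein. On active and passive testing. *Combinatorics, Probability and Computing*, 2016.
- L. Beretta, N. Harms, and C. Koch. Feature selection and junta testing are statistically equivalent. arXiv:2505.04604, 2025.
- S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica*, 1914.
- E. Blais. Testing juntas nearly optimally. *STOC*, 2009.
- A. Blum and P. Langley. Selection of relevant features and examples in machine learning. *Artificial Intelligence*, 1997.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
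- C. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.
- X. Chen, A. De, Y. Li, S. Nadimpalli, and R. Servedio. Mildly exponential lower bounds on tolerant testers for monotonicity, unateness, and juntas. *SODA*, 2024.
- X. Chen and S. Patel. New lower bounds for adaptive tolerant junta testing. *FOCS*, 2023.
- T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 1967.
- A. De, E. Mossel, and J. Neeman. Junta correlation is testable. *FOCS*, 2019.
- I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- R. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.
- O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 1998.
- O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
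- S. Nadimpalli and S. Patel. Optimal non-adaptive tolerant junta testing via local estimators. *STOC*, 2024.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- M. Parnas, D. Ron, and R. Rubinfeld. Tolerant property testing and distance approximation. *Journal of Computer and System Sciences*, 2006.
- S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.
- G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.
- R. Varga and A. Carpenter. On the Bernstein conjecture in approximation theory. *Constructive Approximation*, 1985.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

We use the Hoeffding–Efron–Stein decomposition (O'Donnell, 2014, Section 8.3), which Blais (2009) applied to junta testing. For independent features, there are mutually orthogonal functions $f^{=T}$, $T\subseteq[n]$, with $f_S=\sum_{T\subseteq S}f^{=T}$ for every $S$. This gives (3).

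The weights $\mathbb E(f^{=T})^2$ sum to at most one. Add the missing mass to $\emptyset$ to obtain a distribution $\mu$ on subsets. For $U\subseteq S$,
$$
\mathbb P_{T\sim\mu}(T\subseteq S,\ T\not\subseteq U)=w(S)-w(U)=D(S,U). \tag{7}
$$
As in Dudley's (1978) packing argument, we will tell the members of $\mathcal F$ apart with a short random sample.

*Step 1: A few draws reconstruct a tight set.* Draw $T_1,T_2,\dots$ independently from $\mu$. Fix $S\in\mathcal F$, and let $U_i$ be the union of those among $T_1,\dots,T_i$ that are contained in $S$. Say that $S$ is *finished* at time $i$ if $D(S,U_i)\le\gamma$. A finished set stays finished. Let $Z_i=0$ if $S$ is finished, and $Z_i=|S\setminus U_i|\ge1$ otherwise.

Condition on the first $i$ draws, and suppose $Z_i=z\ge1$.

- If $z\le d$, then by (7) the next draw adds an element to $U_i$ with probability greater than $\gamma$.
- If $z>d$, choose $\lfloor z/(d+1)\rfloor\ge z/(2d+2)$ disjoint blocks of size $d+1$ in $S\setminus U_i$. For each block, tightness and (7) show that the next draw lies in $S$ and meets that block with probability greater than $\gamma$.

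In both cases, the expected decrease of $Z_i$ is at least $\gamma z/(2d+2)$. Hence
$$
\mathbb P(S\text{ is unfinished at time }t_d)\le\mathbb EZ_{t_d}\le k\,e^{-\gamma t_d/(2d+2)}\le\tfrac12 .
$$

*Step 2: Counting.* Some realization of $T_1,\dots,T_{t_d}$ finishes at least half of $\mathcal F$. If two finished sets $S,S'$ had the same $U_{t_d}$, the triangle inequality in $L^2$ would give $D(S,S')\le4\gamma$. Their unions are therefore distinct. There are at most $2^{t_d}$ possible unions. ∎

### A.2 Proof of the Upper Bounds in Theorems 2, 3 and 5

**Lemma 1 (Weighted collisions).** *Let $r\ge2$, $\tau\in(0,1)$ and $\ell\ge1$. Let $W$ take at most $K$ values and have law $p$, and put $\theta_c=\mathbb E[Y\mid W=c]$. Suppose we know a distribution $\hat p$ on the same values, with $p\ll\hat p$, such that $\rho=p/\hat p$ satisfies $\mathbb E_{\hat p}\rho^{2r}\le1+\tau^2$. Then $O_{r,\tau}(K^{1-1/r}\ell^{1/r}+\ell)$ examples suffice to estimate $\mathbb E\theta_W^j$ for all $1\le j\le r$ to within $8\tau$, with probability at least $1-e^{-\ell}$.*

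*Proof.* Since $\mathbb E_{\hat p}\rho=1$, Jensen's inequality gives $1\le\mathbb E_{\hat p}\rho^s\le1+\tau^2$ for $1\le s\le2r$. Expanding $\mathbb E_{\hat p}(\rho^j-1)^2$ then gives $\mathbb E_{\hat p}|\rho^j-1|\le\tau$ for $j\le r$.

Let $\nu=C_0(K^{1-1/r}\ell^{1/r}+\ell)$ and $K'=\max\{K,\nu/\tau\}$. Use a $\mathrm{Poisson}(\nu)$ number of examples. This number exceeds $2\nu$ with probability at most $e^{-\nu/3}$.

Following Diakonikolas and Kane (2016), split each value $c$ uniformly at random into $\lceil K'\hat p_c\rceil$ bins. There are at most $2K'$ bins. Each bin $b$ has $\hat p_b\le1/K'$ and inherits $\rho$ and $\theta$ from its parent. Keep the bins with $\hat p_b\ge\tau/K'$. With $N_b$ the number of examples in bin $b$, define
$$
\hat\mu_j=\sum_{b\text{ kept}}\frac{j!}{\nu^j\hat p_b^{\,j-1}}\ \mathbf 1\{N_b=j\}\prod_{i\text{ in bin }b}Y_i .
$$

*Bias.* We have
$$
\mathbb E\hat\mu_j=\sum_{b\text{ kept}}\hat p_b\rho_b^j\theta_b^j\,e^{-\nu\hat p_b\rho_b},\qquad
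\mathbb E\theta_W^j=\sum_b\hat p_b\rho_b\theta_b^j .
$$
The discarded bins have $\hat p$-mass at most $2\tau$, and so $p$-mass at most $3\tau$. Since $\nu\hat p_b\le\tau$, removing the exponential changes the first sum by at most $\tau\,\mathbb E_{\hat p}\rho^{j+1}\le2\tau$. Replacing $\rho^j$ by $\rho$ changes it by at most $2\tau$. The bias is thus at most $7\tau$.

*Fluctuation.* The summands are independent and bounded by $B_j=j!\,\nu^{-j}(K'/\tau)^{j-1}$. Their expected absolute values sum to at most $2$, so their total variance is at most $2B_j$. Bernstein's inequality gives
$$
\mathbb P(|\hat\mu_j-\mathbb E\hat\mu_j|>\tau)\le2e^{-\tau^2/(6B_j)} .
$$
For each $j\le r$, we have $\nu\ge C_0\max\{K^{1-1/j}\ell^{1/j},\ell\}$. For either value of $K'$ and $C_0\ge1$, this yields $B_j\ell\le r!\,\tau^{2-2r}/C_0$. A large enough $C_0$ completes the proof. ∎

We now analyze Algorithm 1. Given $P$ and $\xi$, let $\lambda$ be the Lipschitz constant of $P$ on $[-1,1]$. Choose $\gamma\in(0,1)$ with $5\lambda\sqrt\gamma\le\xi/2$. Choose $\tau$ so that moment errors of $8\tau$ give the accuracies required in screening and scoring.

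*Step 1: Marginals.* Let $t=2\log(400n)$, and let split $A$ have size $m_A\ge4t$. If a value of a feature has probability $p$ and count $N$, estimate its probability by $\hat p=(N+2t)/(m_A+4t)$. By Bernstein's inequality, with probability at least $0.99$ all $2n$ counts satisfy $|N-m_Ap|\le\sqrt{m_Apt}+t/2$. On this event,
$$
\hat p\ge\frac p4+\frac t{2m_A},\qquad|\hat p-p|\le\sqrt{\frac{pt}{m_A}}+\frac{3t}{m_A}.
$$
For each feature, the ratio $\rho=p/\hat p$ therefore lies in $[0,4]$. Under $\hat p$ it has mean $1$ and variance $O(t/m_A)$. Taylor's theorem gives $\mathbb E_{\hat p}\rho^{2r}\le1+O(t/m_A)$.

By independence, the product of the estimated marginals satisfies the hypothesis of Lemma 1 for every $W=X_S$ with $|S|\le k$, once $m_A$ is a large constant times $k\log n$. This is within (5), because $k\log n\le L+k\log k$.

*Step 2: Screening.* There are at most $(k+1)e^L$ sets of size at most $k$. Apply Lemma 1 to each, with degree $2$ and $\ell=L+\log(k+1)+5=O(L)$. This takes $O(\sqrt{ML}+L)$ examples and fails with probability at most $e^{-5}$.

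When it succeeds, $|\hat D-D|\le\gamma$ and $D(S,S^\circ)\le4\gamma$. Minimality of $S^\circ$ makes each $S$ $(d(S),\gamma)$-tight. Distinct members of $\mathcal N_d$ have $D>4\gamma$, so $|\mathcal N_d|\le2^{t_d+1}$ by Theorem 1. By maximality, each $k$-set $S$ has a net member $S_1$ with $D(S,S_1)\le6\gamma$.

*Step 3: Scoring.* Condition on splits $A$ and $B$. For each $S\in\mathcal N_d$, apply Lemma 1 to $X_{S^\circ}$ with $K=2^{k-d}$ and $\ell=t_d+d+6$. The total failure probability is at most $\sum_de^{-d-5}<0.02$. All these applications can share one sample, whose size is of order
$$
\max_{0\le d\le k}\Bigl\{2^{(k-d)(1-1/r)}\bigl((d+1)\log k\bigr)^{1/r}+(d+1)\log k\Bigr\}
=O\bigl(M^{1-1/r}(\log k)^{1/r}\bigr).
$$
Since $|\Psi(S)-\Psi(S')|\le\lambda\sqrt{D(S,S')}$, the terms (P) and (N) in (4) total at most $(2+\sqrt6)\lambda\sqrt\gamma\le\xi/2$. Hence, with probability at least $0.9$,
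$$
\hat\Psi_{\max}\ge\max_{|S|=k}\Psi(S)-\xi,\qquad|\hat\Psi_{\max}-\Psi(\hat S)|\le\xi . \tag{8}
$$
Under (M2), we obtain (8) directly by applying Lemma 1 to every $k$-set with $\hat p=p$ and $\ell=L+3$. This takes $O(M^{1-1/r}L^{1/r}+L)$ examples.

*Step 4: Choice of the polynomial.* For $r=r(\varepsilon_1,\varepsilon_2)$, the moment vectors allowed by the two conditions in (1) form disjoint compact convex subsets of $\mathbb R^r$. A separating hyperplane gives a polynomial $P$ with $\mathbb EP(\theta)\ge1$ under the first condition and $\mathbb EP(\theta')\le-1$ under the second.

Take $\xi=1/2$. If $R^\star\ge\varepsilon_2$, then (8) gives $\hat\Psi_{\max}<0$. If $R^\star\le\varepsilon_1$, it gives $\hat\Psi_{\max}>0$ and $\Psi(\hat S)\ge0$, so $R(\hat S)<\varepsilon_2$. This solves both threshold tasks.

For $\mathrm{Select}(\varepsilon)$, let $P$ attain $E_r$ and take $0<\xi<\varepsilon-E_r$. Then (8) gives $V(\hat S)\ge\max_{|S|=k}V(S)-2E_r-2\xi$. Therefore $R(\hat S)<R^\star+\varepsilon$. ∎

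### A.3 Proof of the Lower Bound $\Omega(\sqrt{ML}+L)$

Beretta et al. (2025) state this bound for a sufficiently small constant accuracy, and prove it using random juntas. We need it at every accuracy, so we give a short second-moment argument with the same kind of instances. It does not use (Reg).

Let $q=\lfloor n/k\rfloor\ge2$, so that $k\log q=\Theta(L)$. Fix $k$ disjoint groups of $q$ features. Let $S$ contain one uniformly random feature from each group. For any fixed $k$-set $S'$ and $s\ge1$, the AM–GM inequality gives
$$
\mathbb E\,s^{|S\cap S'|}\le\bigl(1+(s-1)/q\bigr)^k . \tag{9}
$$
Taking $s=q$ and using $2-1/q\le q^{0.6}$, we get
$$
\mathbb P(|S\cap S'|>3k/4)\le q^{-0.15k}. \tag{10}
$$

Let $X$ be uniform and $Y=g(X_S)$. We consider two cases:

- **(a)** $g$ is a uniformly random function, and $m\le\min\{M/10,\sqrt{0.1Mk\log q}\}$.
- **(b)** $g$ is parity, and $m\le0.1k\log q$.

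The larger of the two limits on $m$ is $\Omega(\sqrt{ML}+L)$, so it suffices to show failure in each case.

*Step 1: Second moments.* Under the null law $\mathbb P_0$, the labels are independent fair signs. Let $\Lambda_S$ be the likelihood ratio of the sample given $S$, averaged over $g$. With $g'$ an independent copy of $g$,
$$
\mathbb E_0\Lambda_S\Lambda_{S'}=\mathbb E_{g,g'}\bigl(1+\mathbb E_X[g(X_S)g'(X_{S'})]\bigr)^m .
$$
In case (b), this equals $2^m$ if $S=S'$, and $1$ otherwise.

In case (a), put $I=|S\cap S'|$. The inner expectation is $2^{-I}\sum_z\bar g_z\bar g'_z$, summed over $z\in\{0,1\}^I$, where the $\bar g_z$ and $\bar g'_z$ are independent averages of $N=2^{k-I}$ fair signs. Sub-Gaussianity gives $\mathbb Ee^{u\bar g_z\bar g'_z}\le(1-u^2/N^2)^{-1/2}$ for $|u|<N$. Taking $u=m2^{-I}$ yields
$$
\mathbb E_0\Lambda_S\Lambda_{S'}\le\exp(2^Im^2/M^2).
$$
In both cases, then, $\mathbb E_0\Lambda_S\Lambda_{S'}\le q^{0.1k}$ for all $S,S'$.

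*Step 2: Testing.* Suppose $I\le3k/4$. Then $2^I\le1+I2^{3k/4}$, so $\mathbb E_0\Lambda_S\Lambda_{S'}\le e^{0.01}q^{aI}$ with $a=0.1k2^{-k/4}\le1$. By (9) and $q^a-1\le aq$, we have $\mathbb Eq^{aI}\le(1+a)^k=1+o(1)$. Together with (10), this gives
$$
\mathbb E_0(\mathbb E_S\Lambda_S)^2\le e^{0.01}+o(1).
$$
The mixture is thus within total variation distance $0.1$ of $\mathbb P_0$. Yet $R^\star=0$ under the mixture and $R^\star=1/2$ under the null, so testing fails.

To make the null deterministic, label $\{0,1\}^n$ by a uniformly random function. The sample has no repeated point with probability at least $1-m^2/2^n=1-o(1)$. Each $V(S')$ has mean at most $2^{-(n-k)/2}$. McDiarmid's inequality and a union bound over at most $2^n$ sets give $R^\star=1/2-o(1)$ with probability $1-o(1)$.

*Step 3: Selection.* By Cauchy–Schwarz and (10),
$$
\mathbb P(|S\cap\hat S|>3k/4)=\mathbb E_S\mathbb E_0\bigl[\Lambda_S\mathbf 1\{|S\cap\hat S|>3k/4\}\bigr]\le q^{-0.025k}.
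$$
Also $V(\hat S)=V(\hat S\cap S)$. Consider $T\subseteq S$ with $|T|\le3k/4$. In case (b), $V(T)=0$. In case (a), $\mathbb EV(T)\le2^{-k/8}$, and changing one value of $g$ moves $V(T)$ by at most $2/M$. McDiarmid's inequality and a union bound over $2^k$ sets make all such $V(T)$ equal to $o(1)$ with probability $1-o(1)$.

Thus $R(\hat S)=1/2-o(1)$ with probability $1-o(1)$, while $R^\star=0$. Both selection tasks fail. ∎

### A.4 Proof of the Remaining Lower Bounds in Theorems 2, 3 and 5

Appendix A.3 covers $r=2$, so let $r\ge4$.

*Step 1: Two priors.* There are symmetric laws $Q_0,Q_1$ on $[-1,1]$ with the same first $r-1$ moments, and a constant $\kappa\in(0,1)$, such that $v_i=\mathbb E_{Q_i}|\theta|$ satisfy
$$
v_1-\kappa\ge1-2\varepsilon_1,\qquad v_0+3\kappa\le1-2\varepsilon_2 . \tag{11}
$$
This follows from (Reg) by symmetrizing a moment-matching pair for $(\varepsilon_1-s,\varepsilon_2+s)$.

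For $\mathrm{Select}(\varepsilon)$ we use a standard duality (Lepski et al., 1999; Cai and Low, 2011, Lemma 1). For every even $s\ge2$, there are symmetric laws on $[-1,1]$ that share their first $s$ moments and whose values of $\mathbb E|\theta|$ differ by $2E_s$. Take $s=r-2$, for which $E_s>\varepsilon$ by (Reg). Symmetry also matches moment $r-1$. In place of (11) we then have
$$
v_1-v_0\ge2\varepsilon+4\kappa . \tag{12}
$$

*Step 2: Labels.* Let $h=\lceil20/\kappa\rceil$. Choose a constant integer $j$ with $2^{-j/(4h)}+2^{-j/4}\le\kappa$, and put $b=(h-1)j$. Draw a *cell* $Z\in\{0,1\}^{k-b}$ and *sides* $U_1,\dots,U_h\in\{0,1\}^j$ uniformly and independently. These make up $k+j$ bits.

Partition the cells into $G$ groups, each with at most $3\cdot2^{k-b}/G$ cells. Draw $\sigma\in[h]^G$ uniformly, and let $\sigma(z)$ be the entry for the group of $z$.

Independently for each cell $z$ and side $a$, draw $\theta_{z,a}$ from $Q_1$ if $a=\sigma(z)$, and from $Q_0$ otherwise. Then draw a table $s_{z,a}:\{0,1\}^j\to\{-1,1\}$ with independent entries of mean $\theta_{z,a}$. The label is
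$$
Y=\prod_{a=1}^hs_{Z,a}(U_a).
$$

*Step 3: Features.* Apart from independent padding bits, which affect no $V(S)$, the features will have two properties.

- **(F1)** They are fixed functions of $(Z,U)$. Within each cell, each feature is either constant or equal to one bit of $U$.
- **(F2)** For each $\sigma$, there is a $k$-set $S_\sigma$ such that $X_{S_\sigma}$ is in one-to-one correspondence with $(Z,(U_a)_{a\ne\sigma(Z)})$.

For Theorems 2 and 3, take $G=1$. Let the features be the $k+j$ bits of $(Z,U)$, padded with independent fair bits. Then $X$ is uniform.

For Theorem 5, we may assume $L\le\kappa^22^{k-b}/4$, since otherwise the bound $\Omega(L)$ of Appendix A.3 suffices. Put
$$
k'=\lfloor k/(2bh)\rfloor,\qquad G'=1+\lfloor\log_h(n/k)\rfloor,\qquad G=k'G'.
$$
Then $G=\Theta(L)$ and $G\le L\le2^{k-b}$. Let $i(z)\in[k']$ be a function of the first $\lceil k/2\rceil$ bits of $z$, as balanced as possible. Split each of its level sets as evenly as possible by a second index $l(z)\in[G']$. The pairs $(i,l)$ define groups of the required size.

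Take $k$ slots, and mark $k'$ disjoint blocks of $b$ slots among the last $\lfloor k/2\rfloor$. Each unmarked slot has one feature. Each marked slot has $h^{G'}$ features, indexed by $v\in[h]^{G'}$. This uses at most $k+n/2\le n$ features, and we set the rest to zero. In cell $z$, the features take the following values.

- The $k-b$ slots outside block $i(z)$ carry the bits of $z$ in order, in all their features.
- The features with index $v$ in block $i(z)$ carry the $b$ bits of $(U_a)_{a\ne v_{l(z)}}$.

Property (F1) is immediate. For (F2), take all unmarked features and, in block $i$, those with index $v=(\sigma_{i,l})_{l\le G'}$. The first $\lceil k/2\rceil$ slots reveal $i(z)$. The slots outside that block then reveal $z$, and the block reveals the sides other than $\sigma(z)$. The law of $X$ depends on neither $\sigma$ nor the tables, so it may be given to the algorithm.

*Step 4: The value of each subset.* Condition on $\sigma$. By (F2), $V(S_\sigma)$ is the average over $z$ of the absolute mean of the table $s_{z,\sigma(z)}$. Jensen's inequality gives $\mathbb EV(S_\sigma)\ge v_1$.

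Now fix any $S$ with $|S|\le k$. Let $d_z$ be the number of bits of $U$ that $S$ leaves unread in cell $z$. Let $a(S,z)$ be a side with the most unread bits, with ties broken by a fixed rule. Define
$$
\phi(S)=\mathbb P_Z\bigl(a(S,Z)=\sigma(Z)\bigr),\qquad
A_{x,z}=\mathbb E_{Z,U}\bigl[Y\,\mathbf 1\{X_S=x,\ Z=z\}\bigr].
$$
Then $V(S)=\sum_x|\sum_zA_{x,z}|$. We bound the contributions of two kinds of cells separately.

Suppose $d_z\ge j/2$. Given $X_S=x$ and $Z=z$, the vector $U$ is uniform on a subcube. The conditional mean of $Y$ is therefore a product of $h$ table averages, each in $[-1,1]$. The average for side $a(S,z)$ involves at least $2^{j/(2h)}$ entries. Its expected absolute value is at most $\mathbb E|\theta_{z,a(S,z)}|+2^{-j/(4h)}$. These cells contribute at most $v_0+\phi(S)+2^{-j/(4h)}$ to $\mathbb EV(S)$.

Suppose $d_z<j/2$. Then $|A_{x,z}|\le\mathbb P(X_S=x,Z=z)\le2^{-k-j/2}$. The variables $A_{x,z}$ are independent across $z$, and they have mean zero because the priors are symmetric. By Cauchy–Schwarz, these cells contribute at most
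$$
\sum_x\Bigl(\sum_{z:\,d_z<j/2}\mathbb P(X_S=x,Z=z)^2\Bigr)^{1/2}\le\bigl(2^k\cdot2^{-k-j/2}\bigr)^{1/2}=2^{-j/4}.
$$

Hence $\mathbb EV(S)\le v_0+\phi(S)+\kappa$. Changing the tables of one cell moves $V(S)$ by at most $2\cdot2^{-(k-b)}$. By McDiarmid's inequality, a deviation larger than $\kappa$ has probability at most $2\exp(-\kappa^22^{k-b}/2)$. There are at most $2^{k+j}$ sets to consider in the uniform construction, and $e^L$ in the other. So, with probability $1-o(1)$,
$$
V(S_\sigma)\ge v_1-\kappa,\qquad V(S)\le v_0+\phi(S)+2\kappa\quad\text{for every $k$-set }S. \tag{13}
$$

*Step 5: Indistinguishability.* Reveal $(Z,U)$ for every example, and condition on these values. Given $\sigma$, labels in different cells are independent.

In a cell with at most $r-1$ examples, the probability of any label pattern is a polynomial of degree at most $r-1$ in each $\theta_{z,a}$. Its expectation therefore does not depend on $\sigma(z)$. If no cell of a group has $r$ or more examples, that group's entry of $\sigma$ is independent of the data. This condition fails with probability at most
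$$
\frac{3\cdot2^{k-b}}G\Bigl(\frac m{2^{k-b}}\Bigr)^r\le\frac\kappa{20}
$$
whenever $m\le cM^{1-1/r}G^{1/r}$, for a small enough constant $c$.

For any selector, it follows that $\mathbb E\phi(\hat S)\le1/h+\kappa/20\le\kappa/10$. By Markov's inequality and (13), with probability at least $0.9-o(1)$,
$$
V(S_\sigma)\ge v_1-\kappa\quad\text{and}\quad V(\hat S)\le v_0+3\kappa .
$$
By (11) or (12), on this event the instance is valid and the selector fails. Some fixed instance therefore makes it fail with probability greater than $1/3$. Together with Appendix A.3, this proves the lower bounds in Theorems 3 and 5.

For testing, compare the uniform construction with the one in which every $\theta_{z,a}$ is drawn from $Q_0$. In the latter, Step 4 gives $V(S)\le v_0+2\kappa$ for all $S$ with probability $1-o(1)$, so $R^\star\ge\varepsilon_2$. The two sample laws agree unless some cell has at least $r$ examples. Their total variation distance is at most $\kappa/20$, so testing fails. ∎

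### A.5 Proof of Theorem 4

*Step 1: The degree is four.* Here (1) reads $\mathbb E|\theta|\ge1/2$ and $\mathbb E|\theta'|\le0.3752$. Since $0.3752\ge(1/2)^2$, Section 5 gives $r>2$. Let $P(t)=\frac{139}{64}t^2-t^4$. For $t\in[0,1]$,
$$
P(t)=\frac{363t-63}{256}+\Bigl(t-\frac38\Bigr)^2(1-t)\Bigl(t+\frac74\Bigr)\ge\frac{363t-63}{256},
$$
and maximizing $P(t)/t$ gives $P(t)\le2(139/192)^{3/2}t\le1.232\,t$. Since $P$ is even,
$$
\mathbb EP(\theta)\ge\tfrac{237}{512}>0.4628,\qquad\mathbb EP(\theta')\le1.232\cdot0.3752<0.4623 .
$$
Thus $r=4$. By Appendices A.2 and A.3, it remains to prove the lower bound $\Omega(M^{3/4}(\log k)^{1/4})$.

*Step 2: Instances.* Let $X$ be uniform and $Y=F(X_1,\dots,X_{k+2})$. For a pair $J\subseteq[k+2]$, a *$J$-square* is a set of four points of $\{0,1\}^{k+2}$ that agree outside $J$. Fix $p=\lfloor k/2\rfloor$ disjoint pairs.

Under the null, $F$ is uniformly random. Under the alternative, we choose one of the $p$ pairs $J$ uniformly, and condition $F$ to have product $-1$ on every $J$-square. Then $V([k+2]\setminus J)=1/2$, so $R^\star\le1/4$.

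Consider any pair $J'$ under the null, or any $J'\ne J$ under the alternative. The four labels on a $J'$-square are independent fair signs, so $\mathbb EV([k+2]\setminus J')=3/8$. McDiarmid's inequality and a union bound over $O(k^2)$ pairs show that all these values are $3/8+o(1)$ with probability $1-o(1)$.

The function $V$ is monotone and ignores the other features. On this event, therefore, every $k$-set other than the planted one has error at least $5/16-o(1)>0.3124$.

*Step 3: Likelihood ratios.* Let $m\le M^{3/4}(\log p)^{1/4}$. Call a square *full* if all four of its points are sampled. For each of the $p$ pairs $J$, let $N_J$ count the full $J$-squares. Then
$$
\mathbb EN_J\le M\bigl(m/(4M)\bigr)^4\le(\log p)/256 .
$$
Call $J$ *crowded* if $N_J>\frac12\log_2p$. By Markov's inequality, the expected fraction of crowded pairs is at most $0.01$.

Two intersecting squares for different pairs contain seven points. All full squares for the $p$ pairs are therefore disjoint, except with probability at most $4Mp^2(m/(4M))^7=o(1)$.

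Given the sampled points, the likelihood ratio of the labels for pair $J$ is
$$
\Lambda_J=\prod_{\text{full $J$-squares }Q}\Bigl(1-\prod_{x\in Q}F(x)\Bigr).
$$
It has null mean $1$ and is at most $2^{N_J}$. When the full squares are disjoint, the $\Lambda_J$ are independent under the null. Each uncrowded one has variance at most $\sqrt p$, and each crowded one has $\mathbb E_0|\Lambda_J-1|\le2$. Hence the total variation distance between the null and the alternative is
$$
\frac12\,\mathbb E_0\Bigl|\frac1p\sum_J\Lambda_J-1\Bigr|\le\frac12p^{-1/4}+0.01+o(1),
$$
and testing fails.

A selector identifies the planted pair with probability at most $\frac1p\mathbb E_0\max_J\Lambda_J\le p^{-1/2}+0.01$. By Step 2, selection fails as well. ∎
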